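\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}
\title[Truncated stable vectors]{Central Limit Theorem for truncated stable Banach valued random vectors: a transition at index one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $\alpha$-stable random vectors in a separable Banach space, truncated hard at nondecreasing levels, with an overshoot in $L_{2,1}$. The central limit theorem for their sums is characterized in terms of the spectral measure. For $\alpha>1/2$ it holds if and only if the spectral measure obeys the ordinary central limit theorem. For $\alpha\le1/2$, cancellation between two large jumps produces a second condition, which is redundant at all truncation levels only in spaces of type $2$. The growth of the levels that makes it redundant is determined exactly, in every space for $\alpha<1/2$, and in $\ell_p$ and $c_0$ for $\alpha=1/2$.
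\end{abstract}
\keywords{heavy tails, truncation, stable laws, spectral measure, central limit theorem, probability on Banach spaces}
\maketitle

\section{Introduction}\label{sec:intro}
Once a power law is cut off, a large enough sample from it ought to behave like a sample with light tails. In finite dimensions it does. For random functions it need not, and one would like to read the answer from the parameters of the power law. This paper shows how to do so for stable laws, and finds that the answer changes its form at the index $\alpha=1/2$.

Let $B\ne\{0\}$ be a real separable Banach space, and let $H,H_1,H_2,\ldots$ be i.i.d. random vectors in $B$, attracted to a stable law of index $0<\alpha<2$. Given levels $M_n\to\infty$, put
\begin{equation}\label{model}
X_{nj}:=H_j\one(\|H_j\|\le M_n)+\frac{H_j}{\|H_j\|}(M_n+L_j)\one(\|H_j\|>M_n)
\end{equation}
and $S_n:=\sum_{j=1}^nX_{nj}$. The overshoots $L,L_1,L_2,\ldots$ are i.i.d., nonnegative and independent of $H$ and the $H_j$. The truncation is called hard if $nP(\|H\|>M_n)\to\infty$. The question is whether, in that case,
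\begin{equation}\label{clt}
B_n^{-1}(S_n-ES_n)\Rightarrow\gamma\,,\qquad B_n:=\left[nM_n^2P(\|H\|>M_n)\right]^{1/2},
\end{equation}
for a Gaussian measure $\gamma$ on $B$.

The model is due to \cite{CS}, who proved \eqref{clt} in $\bbr^d$ when $EL^2<\infty$. \cite{C} proved it in spaces of type $2$, and showed that in a general space it is equivalent to a small ball condition together with a bound on first moments. Gaussian limits produced by deleting the extreme terms of a vector valued sample had been studied by \cite{KL}. The two conditions of \cite{C} concern the sums $S_n$ themselves. For a general $H$ they cannot be replaced by a condition on the attracting law: in Example 2 of that paper the attracting law is one-dimensional, and yet \eqref{clt} fails. A stable $H$, on the other hand, is determined up to scale and shift by its spectral measure $\sigma$, and one can ask for a criterion in terms of $\sigma$.

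We obtain such a criterion for every stable $H$, symmetric or not, in every $B$. We assume that $(M_n)$ is nondecreasing and that $L$ belongs to the Lorentz space $L_{2,1}$, which asks slightly more than a second moment. A large value of $H$ typically comes from a single jump, whose direction has law $\sigma$. This suggests that \eqref{clt} should hold exactly when $\sigma$ satisfies the ordinary Central Limit Theorem. We prove that this is correct for $\alpha>1/2$. For $\alpha\le1/2$ it is false in every space that is not of type $2$, if $M_n$ grows slowly enough. For $\alpha<1/2$, it is correct in all spaces precisely when $M_n$ is at least of the order
$$
n^{\frac{1-2\alpha}{\alpha(5-2\alpha)}}\,,
$$
and for $\alpha=1/2$ the corresponding rate is $(\log n)^4$.

Here is the reason for the transition. Suppose that $H$ contains two jumps of size about $rM_n$, in nearly opposite directions $V$ and $V'$. This costs a factor $r^{-2\alpha}$ in probability, and asking the two sizes to agree to within $M_n$ costs a further $r^{-1}$. What is left of the two jumps, about $rM_n(V+V')$, can be short enough to escape truncation. The small vector $V+V'$ is thus magnified by a factor with tail $r^{-1-2\alpha}$, which is square integrable only if $\alpha>1/2$. The main point of the proof is that nothing else happens: however small $\alpha$ is, cancellations among three or more jumps reduce to cancellations between pairs.

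Several of the tools are classical. Separating the large jumps of a stable vector from the small ones is a standard device; see for instance \cite{HM}. Our multiplier inequality is a variant of the one of Fernique and Pisier, for which see Section 10.1 in \cite{LT}. Its sharpness was proved by \cite{LT86}, and the same phenomenon lies behind the rate $(\log n)^4$. Counterexamples are assembled from finite-dimensional blocks, as is customary in the theory of type that goes back to \cite{HP}.

The criterion is Theorem \ref{t:main}. It is proved in Section \ref{sec:clt}, together with a dimension-free two-sided inequality for symmetric $H$ (Theorem \ref{t:comp}) and the result on growth rates (Theorem \ref{t:rate}). In Section \ref{sec:examples} the criterion is evaluated for two stable series, and the critical rates are computed in $\ell_p$ and $c_0$.

\section{A Central Limit Theorem in terms of the spectral measure}\label{sec:clt}
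From now on $H$ is $\alpha$-stable and not constant. Thus $H$ is infinitely divisible without Gaussian part, and its L\'evy measure, in polar coordinates, is
$$
c_H\,\alpha r^{-1-\alpha}\,dr\,\sigma(ds)\,,
$$
where $c_H>0$ and $\sigma$ is a probability measure on the unit sphere. As $t\to\infty$, we have $P(\|H\|>t)\sim c_Ht^{-\alpha}$, and the law of $H/\|H\|$ given $\|H\|>t$ tends to $\sigma$; see Section 3.6 in \cite{AG}. Our standing assumptions are
\begin{equation}\label{hard}
(M_n)\mbox{ is nondecreasing},\qquad M_n\to\infty\,,\qquad nM_n^{-\alpha}\to\infty\,,
\end{equation}
and
\begin{equation}\label{over}
\|L\|_{2,1}:=\int_0^\infty P(L>t)^{1/2}\,dt<\infty\,.
\end{equation}
The last one implies $EL^2<\infty$, and follows from any moment of order greater than $2$. Set
$$
\lambda_n:=c_HM_n^{-\alpha}\,,\qquad N_n:=n\lambda_n\,,\qquad m_n:=n\lambda_n^2\,,
$$
so that $B_n\sim M_n\sqrt{N_n}$.

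Let $V,V',\xi$ be independent, where $V$ and $V'$ have law $\sigma$ and
$$
P(\xi>t)=t^{-1-2\alpha}\,,\qquad t\ge1\,.
$$
With the convention $1/0=\infty$, define
\begin{equation}\label{defZ}
D:=V+V'\,,\qquad Z:=\left(\xi\wedge\|D\|^{-1}\right)D\,.
\end{equation}
The vector $Z$ lies in the unit ball, and its law depends only on $\alpha$ and $\sigma$. Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. Everywhere, $(\vep_j)$ is a Rademacher sequence independent of the other variables.

\begin{theorem}\label{t:main}
Let $H$ be $\alpha$-stable, $0<\alpha<2$, and assume \eqref{hard} and \eqref{over}. Then \eqref{clt} holds if and only if
\begin{enumerate}
\item $V-EV$ satisfies the Central Limit Theorem in $B$, and
\item $E\bigl\|\sum_{1\le j\le m_n}\vep_jZ_j\bigr\|=o\bigl(\sqrt{N_n}\bigr)$.
\end{enumerate}
The limit $\gamma$ is then centered, and $\int f^2d\gamma=\frac2{2-\alpha}Ef(V)^2$ for all $f$ in the dual $B'$. Moreover, \eqref{clt} holds for every sequence satisfying \eqref{hard} if and only if condition (1) holds and
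\begin{equation}\label{bclt}
\sup_{m\ge1}m^{-1/2}E\Bigl\|\sum_{j=1}^m\vep_jZ_j\Bigr\|<\infty\,.
\end{equation}
\end{theorem}

The proof needs some notation and five lemmas. The letters $C,c$ stand for positive constants that depend only on $\alpha$. For a continuous seminorm $q$, a random vector $X$ with independent copies $X_j$, and a real $x>0$, write
$$
\Phi_q(X,x):=Eq\Bigl(\sum_{1\le j\le x}\vep_jX_j\Bigr)\,,\qquad
\kappa_q(X,x):=\max_{1\le m\le x\vee1}\frac{\Phi_q(X,m)}{\sqrt m}\,,
$$
where $m$ is an integer, and $\kappa_q(X):=\sup_x\kappa_q(X,x)$. We drop the subscript when $q$ is the norm, and use the subscript $F$ when $q$ is the distance to a finite-dimensional subspace $F$.

The following facts can be found in Chapters 4, 6 and 10 of \cite{LT}. The quantity $\Phi_q(X,m)$ obeys the triangle inequality in $X$, and is nondecreasing and subadditive in the integer $m$. By the contraction principle, $\Phi_q(\eta X,m)\le\Phi_q(\eta'X,m)$ for real random variables with $|\eta|\le|\eta'|$, however they depend on $X$. If $X$ is bounded, then
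\begin{equation}\label{flat}
X-EX\mbox{ satisfies the Central Limit Theorem}\iff\inf_F\kappa_F(X)=0\,,
\end{equation}
and in that case $\kappa(X)<\infty$.

Given $F$, choose $f_1,\ldots,f_d$ in the unit ball of $B'$ with $\|y\|\le2\max_i|f_i(y)|$ on $F$. Then $\|x\|\le2\max_i|f_i(x)|+3\,{\rm dist}(x,F)$ on $B$. Hence
\begin{equation}\label{split}
\Phi(X,m)\le C_F\left(mE\|X\|^2\right)^{1/2}+3\Phi_F(X,m)
\end{equation}
with $C_F$ depending only on $F$.

\begin{lemma}\label{l:mult}
Let $\eta,\eta'$ be real random variables.

(a) If $b\ge1$ and $P(|\eta|>t\,|\,X)\le bP(|\eta'|>t\,|\,X)$ for all $t>0$, then $\Phi_q(\eta X,n)\le b\,\Phi_q(\eta'X,n)$.

(b) If $P(|\eta|>t\,|\,X)\le G(t)\le p\le1$ for all $t>0$, with $G$ nonrandom, then
$$
\Phi_q(\eta X,n)\le3\sqrt n\,\kappa_q(X,np)\int_0^\infty G(t)^{1/2}dt\,.
$$

(c) If the event $A$ is independent of $X$, then $\Phi_q(X,nP(A))\le2\Phi_q(\one_AX,n)$.
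\end{lemma}

\begin{proof}
(a) Let $\theta$ be an independent Bernoulli variable of mean $1/b$. Jensen's inequality gives $\Phi_q(\eta X,n)\le b\,\Phi_q(\theta\eta X,n)$. Given $X$, the variable $\theta|\eta|$ is stochastically smaller than $|\eta'|$. Couple the two and use contraction.

(b) Cutting a sum of $l$ terms into blocks of length $\lfloor x\vee1\rfloor$ gives
\begin{equation}\label{block}
\Phi_q(X,l)\le\kappa_q(X,x)\bigl(\sqrt l+l\sqrt{2/x}\bigr)\,.
\end{equation}
Let $A$ be independent of $X$ with $P(A)=G(t)$. Averaging \eqref{block} over a binomial $l$ of mean $x=nG(t)$, we get $\Phi_q(\one_AX,n)\le3\kappa_q(X,np)\sqrt{nG(t)}$. By (a), this bound also holds for $\one(|\eta|>t)X$. Now integrate in $t$.

(c) A binomial variable of mean $x$ is at least $\lfloor x\rfloor$ with probability at least $1/2$.
\end{proof}

The next two lemmas are the heart of the matter. The first rewrites any sum of jumps in terms of single directions and sums of two directions.

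\begin{lemma}\label{l:pairs}
Let $x=\sum_{i=1}^kr_iv_i$, where $r_i>0$ and $\|v_i\|=1$. Let $\mathcal E$ be the set of pairs $i<j$ with $\|v_i-v_j\|\ge1/2$. Then
$$
x=\sum_{i=1}^ka_iv_i+\sum_{(i,j)\in\mathcal E}b_{ij}(v_i+v_j)\,,
$$
with coefficients that depend measurably on the data and satisfy
$$
|b_{ij}|\le2k^2(r_i\wedge r_j)\,,\qquad\max_i|a_i|\le2\|x\|+\sum_{(i,j)\in\mathcal E}|b_{ij}|\,\|v_i+v_j\|\,.
$$
\end{lemma}

\begin{proof}
We may suppose that $r_1$ is the largest of the $r_i$. If $\|x\|\ge r_1/2$, take $a_i=r_i$ and $b_{ij}=0$. Otherwise, let $f\in B'$ satisfy $\|f\|=f(v_1)=1$. Then $\sum_{i\ge2}r_if(v_i)<-r_1/2$. Hence there is an index, say $2$, with
$$
r_2\ge r_1/(2k)\,,\qquad\|v_1-v_2\|\ge1\,.
$$
For each $j\ge3$ we can therefore pick $i\in\{1,2\}$ with $(i,j)\in\mathcal E$. Write $r_jv_j=r_j(v_i+v_j)-r_jv_i$, and note that $r_j\le2k(r_i\wedge r_j)$. After these pairs are removed, what remains of $x$ is $c_1v_1+c_2v_2$ with $|c_2|\le kr_1\le2k^2r_2$. It equals $(c_1-c_2)v_1+c_2(v_1+v_2)$. Thus $a_i=0$ for $i\ge2$, and the bound on $a_1$ is the triangle inequality. Taking the least admissible index at each choice makes the coefficients measurable.
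\end{proof}

\begin{lemma}\label{l:anti}
Let $R,R',\xi,\zeta$ be independent, with $P(R>t)=P(R'>t)=t^{-\alpha}$ and $P(\zeta>t)=t^{-2-2\alpha}$ for $t\ge1$. Let $v,v'$ be unit vectors with $\|v-v'\|\ge1/2$, and put $\delta:=\|v+v'\|$. Then for all $z\in B$ and $t>0$,
$$
P\left(\frac{R\wedge R'}{1\vee\|Rv+R'v'+z\|}>t\right)\le CP\left(\zeta(\xi\wedge\delta^{-1})>t\right).
$$
\end{lemma}

\begin{proof}
As $\delta\le2$, the probability on the right is at least $P(\zeta>2)$ when $t<1$. So let $t\ge1$.

For real $a$ we have $\|v'-av\|\ge|1-|a||$. Hence one of $\|v'\pm v\|$ is at most $2\|v'-av\|$. Both are at least $\delta/4$, so
\begin{equation}\label{dist}
{\rm dist}(v',\bbr v)\ge\delta/8\,.
\end{equation}
By symmetry it suffices to consider the part of the event on the left where $R'\le R$. There, for some $r\in\{t,2t,4t,\ldots\}$, the point $(R,R')$ belongs to
$$
\left\{(x,y):r<y\le2r,\ x\ge y,\ \|xv+yv'+z\|\le2r/t\right\}.
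$$
For fixed $y$, the section of this set has length at most $4r/t$. By \eqref{dist}, its projection on the $y$-axis has diameter at most $r\wedge(32r/(t\delta))$. The density of $(R,R')$ on the set is at most $\alpha^2r^{-2-2\alpha}$. Summing over $r$, we bound the left hand side by
$$
Ct^{-1-2\alpha}\left(1\wedge(t\delta)^{-1}\right).
$$
If $t\delta<1$, the probability on the right is at least $P(\xi>t)=t^{-1-2\alpha}$. If $t\delta\ge1$, it is at least
$$
P(\xi\ge\delta^{-1})P(\zeta>t\delta)\ge(\delta/2)^{1+2\alpha}(t\delta)^{-2-2\alpha}=(2t)^{-1-2\alpha}(t\delta)^{-1}\,.
$$
The claim follows in both cases.
\end{proof}

Fix a level $M>0$ and put $\lambda:=c_HM^{-\alpha}$. Let $(H(t))$ be a L\'evy process with $H(1)=H$. Separating its jumps of norm greater than $M$ (the L\'evy--It\^o decomposition; see \cite{D}), we write
\begin{equation}\label{ito}
M^{-1}H=Y+\sum_{i=1}^KR_iV_i\,.
\end{equation}
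Here $Y,K,R_1,V_1,R_2,V_2,\ldots$ are independent, $K$ is Poisson with mean $\lambda$, the $R_i$ are distributed as $R$, and the $V_i$ have law $\sigma$. The vector $Y$ is the value at time $1$ of a L\'evy process $(Y(t))$ whose jumps have norm at most $1$. Define
$$
w:=\frac1{1\vee\|M^{-1}H\|}\,,\qquad X^M:=wM^{-1}H\,.
$$
Thus $MX^M$ is $H$ truncated at level $M$, with no overshoot.

We shall consider levels for which
\begin{equation}\label{large}
\lambda\le1\,,\qquad P\Bigl(\sup_{t\le1}\|H(t)\|>M\Bigr)\le1/6\,.
\end{equation}
All large $M$ qualify. On $\{K=0\}$ we have $Y(t)=M^{-1}H(t)$ for $t\le1$, so \eqref{large} gives $P(\sup_{t\le1}\|Y(t)\|>1)\le e/6<1/2$. Apply the strong Markov property at the successive times at which $Y(\cdot)$ has moved by more than $1$. Each such move has length at most $2$, and so
\begin{equation}\label{tailY}
P(\|Y\|\le1)\ge1/2\,,\qquad P(\|Y\|>2l)\le2^{-l}\,,\quad l=1,2,\ldots
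\end{equation}

\begin{lemma}\label{l:small}
We have $\kappa_q(Y)\le C\sqrt\lambda\,\kappa_q(V)+q(EY)$. Further, any symmetric probability measure $\sigma$ on the unit sphere with $\kappa(V)<\infty$ is the spectral measure of a symmetric $\alpha$-stable vector.
\end{lemma}

\begin{proof}
Take a Poisson process of points $(r,s)$ with intensity $n\lambda\alpha r^{-1-\alpha}dr\,\sigma(ds)$. For $0<t<b$, let $J(t,b)$ be the sum of $s$ over the points with $t<r\le b$, minus its mean. The difference of two independent copies of $J(t,b)$ is a sum of a Poisson number of terms $\vep_iV_i$, the mean number being at most $2n\lambda t^{-\alpha}$. Hence $Eq(J(t,b))\le\kappa_q(V)(2n\lambda t^{-\alpha})^{1/2}$. The centered sum of $rs$ over $a<r\le b$ equals $\int_0^bJ(t\vee a,b)\,dt$, and
\begin{equation}\label{cauchy}
Eq\left(\int_0^bJ(t\vee a,b)\,dt\right)\le C\kappa_q(V)\sqrt{n\lambda}\;b^{1-\alpha/2}\,.
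\end{equation}
For $b=1$ and $a\downarrow0$, the finite-dimensional laws of this sum converge to those of $\sum_{j\le n}(Y_j-EY)$, where the $Y_j$ are independent copies of $Y$. Since $q$ is a countable supremum of linear functionals, the bound passes to the limit. Symmetrization gives the first claim.

If $\kappa(V)<\infty$, then \eqref{cauchy} shows that the centered sums over $a<r\le1$ converge in $L_1(B)$ as $a\downarrow0$. Adding the finitely many terms with $r>1$ gives the required stable vector.
\end{proof}

\begin{lemma}\label{l:main}
If \eqref{large} holds, then for every continuous seminorm $q$ and $n\ge1$,
\begin{align}
\kappa_q(X^M,n)&\le C\left[\sqrt\lambda\,\kappa_q(V)+\lambda\kappa_q(Z,n\lambda^2)+q(EY)\right],\label{upper}\\
\Phi_q(V,n\lambda)&\le C\Phi_q(X^M,n)\,,\label{lower1}\\
\Phi_q(Z,n\lambda^2)&\le C\Phi_q\left(\one(K=2)X^M,n\right)+C\lambda\sqrt n\left[\kappa_q(V)+q(EY)\right].\label{lower2}
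\end{align}
\end{lemma}

\begin{proof}
We begin with \eqref{upper}. Its right hand side is nondecreasing in $n$, so it is enough to bound $n^{-1/2}\Phi_q(X^M,n)$. Put $x:=M^{-1}H-Y$ and $p_k:=P(K=k)\le\lambda^k/k!$. Then
$$
X^M=wY+\sum_{k\ge1}\one(K=k)wx\,,\qquad w\|x\|\le1+\|Y\|\,.
$$
Since $w\le1$, the term $wY$ is covered by Lemma \ref{l:small}.

On $\{K=k\}$, expand $x$ by Lemma \ref{l:pairs}, with $b_{ij}=0$ outside $\mathcal E$. For $i<j\le k$ let
$$
\beta_{ij}:=w(R_i\wedge R_j)\one(\|V_i-V_j\|\ge1/2)\,,\qquad\delta_{ij}:=\|V_i+V_j\|\,.
$$
Then
\begin{equation}\label{coef}
w|b_{ij}|\le2k^2\beta_{ij}\,,\qquad w\max_i|a_i|\le2+2\|Y\|+2k^2\sum_{i<j}\beta_{ij}\delta_{ij}\,.
\end{equation}
Condition on $K=k$ and on all the other variables in \eqref{ito} except $R_i,R_j$. By Lemma \ref{l:anti}, the conditional tail of $\beta_{ij}$ is at most $C$ times that of $\zeta(\xi\wedge\delta_{ij}^{-1})$. Note that $\|\zeta\|_{2,1}<\infty$, and that $p_k\le\lambda^2$ for $k\ge2$. Parts (a) and (b) of Lemma \ref{l:mult} therefore give
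\begin{align*}
\Phi_q\left(\one(K=k)wb_{ij}(V_i+V_j),n\right)&\le Ck^2\Phi_q\left(\one(K=k)\zeta Z,n\right)\\
&\le Ck^2\sqrt{np_k}\,\kappa_q(Z,n\lambda^2)\,,
\end{align*}
where $K,\zeta,Z$ are independent in the middle term.

The same conditioning shows that the tail of $\beta_{ij}\delta_{ij}$ is at most $C$ times that of $\zeta$. By \eqref{tailY}, \eqref{coef} and a union bound,
$$
P\left(\one(K=k)w|a_i|>t\,\big|\,V_i\right)\le p_k\min\left\{1,Ck^2(t/k^4)^{-2-2\alpha}\right\}.
$$
Hence, by Lemma \ref{l:mult}(b),
$$
\Phi_q\left(\one(K=k)wa_iV_i,n\right)\le Ck^5\sqrt{np_k}\,\kappa_q(V)\,.
$$
Now sum over $i$, $j$ and $k$. Since $\sum_{k\ge1}k^6\sqrt{p_k}\le C\sqrt\lambda$ and $\sum_{k\ge2}k^4\sqrt{p_k}\le C\lambda$, we obtain \eqref{upper}.

For \eqref{lower1}, let $A:=\{K=1,\ \|Y\|\le1,\ R_1\le2,\ R_2\le2\}$. On $A$ the vector $M^{-1}H=Y+R_1V_1$ has norm at most $3$. By contraction,
$$
\Phi_q\left(\one_A(Y+R_1V_1),n\right)\le3\Phi_q(X^M,n)\,.
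$$
The vector $\one_A(Y+R_2V_1)$ has the same law as the one on the left. Subtracting, we get $\Phi_q(\one_A(R_1-R_2)V_1,n)\le6\Phi_q(X^M,n)$. The multiplier $\one_A|R_1-R_2|$ is independent of $V_1$ and exceeds $1/2$ with probability at least $c\lambda$. Parts (a) and (c) of Lemma \ref{l:mult} now give \eqref{lower1}.

For \eqref{lower2}, take $D=V_1+V_2$ and
$$
A:=\left\{K=2,\ \|Y\|\le1,\ R_2\le R_1\le R_2+1,\ R_2\|D\|\le4\right\}.
$$
On $A$ the vector $M^{-1}H=Y+(R_1-R_2)V_1+R_2D$ has norm at most $6$. So $\Phi_q(\one_AR_2D,n)$ is at most
$$
6\Phi_q\left(\one(K=2)X^M,n\right)+\Phi_q\left(\one(K=2)Y,n\right)+\Phi_q\left(\one(K=2)V_1,n\right).
$$
By Lemmas \ref{l:mult}(b) and \ref{l:small}, this is bounded by the right hand side of \eqref{lower2}. If $t<\|D\|^{-1}$, then $2(t\vee1)\|D\|\le4$, and hence
$$
P(\one_AR_2>t\,|\,D)\ge c\lambda^2\int_{t\vee1}^{2(t\vee1)}r^{-2-2\alpha}dr\ge c\lambda^2P(\xi>t)\,.
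$$
Thus $\lambda^2P(\xi\wedge\|D\|^{-1}>t\,|\,D)\le CP(\one_AR_2>t\,|\,D)$ for all $t>0$. Parts (a) and (c) of Lemma \ref{l:mult} give $\Phi_q(Z,n\lambda^2)\le C\Phi_q(\one_AR_2D,n)$, which proves \eqref{lower2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We consider only $n$ so large that $M_n$ satisfies \eqref{large}, and write $X^{(n)},Y^{(n)},K^{(n)}$ for $X^M,Y,K$ at the level $M=M_n$. We may take
\begin{equation}\label{XX}
X_{n1}=\left(M_n+L\one(\|H\|>M_n)\right)X^{(n)}\,.
\end{equation}
The tail of $\|H\|$ and the form of the L\'evy measure give
\begin{equation}\label{means}
E\|X_{n1}\|+M_n\|EY^{(n)}\|=O\left(1+\int_1^{M_n}r^{-\alpha}dr\right)=o\left(M_n\sqrt{\lambda_n}\right).
\end{equation}

Suppose that (1) and (2) hold. We first strengthen (2) to
\begin{equation}\label{maximal}
\sqrt{\lambda_n}\,\kappa(Z,m_n)\to0\,.
\end{equation}
Fix $\epsilon>0$, and choose $n_0$ such that $\lambda_n\le1$ and $\Phi(Z,m_n)\le\epsilon\sqrt{m_n/\lambda_n}$ for $n\ge n_0$. As $\lambda_n$ is nonincreasing, $m_{n+1}\le m_n+1$ for these $n$. So each integer $l$ with $m_{n_0}<l\le m_n$ equals $\lfloor m_i\rfloor$ for some $n_0<i\le n$, and
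$$
\Phi(Z,l)\le\epsilon\sqrt{2l/\lambda_i}\le\epsilon\sqrt{2l/\lambda_n}\,.
$$
For $l\le m_{n_0}\vee1$ we use $\Phi(Z,l)\le l$. This proves \eqref{maximal}.

Let $q$ be the norm, or the distance to a finite-dimensional subspace. By symmetrization, \eqref{XX} and Lemma \ref{l:mult}(b),
$$
Eq(S_n-ES_n)\le2\Phi_q(X_{n1},n)\le2\sqrt n\left(M_n+3\|L\|_{2,1}\right)\kappa_q(X^{(n)},n)\,.
$$
Inserting \eqref{upper}, \eqref{means} and \eqref{maximal}, we find
$$
\limsup_{n\to\infty}B_n^{-1}Eq(S_n-ES_n)\le C\kappa_q(V)\,.
$$
By \eqref{flat}, the normalized sums are bounded in probability and concentrate near finite-dimensional subspaces. They are therefore tight; see Section 2.1 in \cite{LT}. Lemma 2.1 in \cite{C} states that for each $f\in B'$, the law of $B_n^{-1}f(S_n-ES_n)$ tends to $N(0,\frac2{2-\alpha}Ef(V)^2)$. This gives \eqref{clt} and identifies $\gamma$.

Conversely, assume \eqref{clt}, and let $S_n'$ be an independent copy of $S_n$. Then $B_n^{-1}(S_n-S_n')$ is tight. We use the inequality of Hoffmann-J\o rgensen (Proposition 6.8 in \cite{LT}): if the $U_j$ are independent and symmetric and $P(q(\sum U_j)>t)\le1/24$, then $Eq(\sum U_j)\le6t+6E\max_jq(U_j)$. Here
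$$
E\max_{j\le n}\|X_{nj}\|\le M_n+\left(nP(\|H\|>M_n)EL^2\right)^{1/2}=o(B_n)\,,
$$
so $\inf_F\limsup_nB_n^{-1}E\,{\rm dist}(S_n-S_n',F)=0$. By \eqref{XX}, contraction and Jensen's inequality,
$$
M_n\Phi_F(X^{(n)},n)\le\Phi_F(X_{n1},n)\le E\,{\rm dist}(S_n-S_n',F)+\sqrt n\,E\|X_{n1}\|\,.
$$
In view of \eqref{means},
\begin{equation}\label{nec}
\inf_F\limsup_{n\to\infty}N_n^{-1/2}\Phi_F(X^{(n)},n)=0\,.
\end{equation}

Since $N_n\to\infty$ and $N_{n+1}\le N_n+1$, the sequence $\lfloor N_n\rfloor$ passes through all large integers. So \eqref{lower1} and \eqref{nec} give $\inf_F\limsup_mm^{-1/2}\Phi_F(V,m)=0$. Enlarging $F$ decreases $\Phi_F$ and makes $E\,{\rm dist}(V,F)$ as small as we please, which takes care of any finite set of $m$. Hence $\inf_F\kappa_F(V)=0$. This is (1), and it gives $\kappa(V)<\infty$. Next, by \eqref{split} and contraction,
$$
\Phi\left(\one(K^{(n)}=2)X^{(n)},n\right)\le C_F\lambda_n\sqrt n+3\Phi_F(X^{(n)},n)\,.
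$$
By \eqref{nec}, the left hand side is $o(\sqrt{N_n})$. Now (2) follows from \eqref{lower2} and \eqref{means}.

It remains to prove the last assertion. Since $m_n=o(N_n)$, \eqref{bclt} implies (2). If \eqref{bclt} fails, choose $l_1<l_2<\cdots$ with $\Phi(Z,l_k)\ge k\sqrt{l_k}$. Put $n_0:=0$ and $n_k:=k^4l_k$, and define $M_n$ by $\lambda_n=k^{-2}$ for $n_{k-1}<n\le n_k$. Then \eqref{hard} holds, and $\Phi(Z,m_n)\ge\sqrt{N_n}$ for $n=n_k$. So (2) fails.
\end{proof}

The monotonicity of $(M_n)$ was used to see all sample sizes of $V$ and $Z$, and not just a sparse set of them. The distinction matters in Banach spaces, where the Central Limit Theorem can hold along a subsequence only; see \cite{S}.

The constants in Lemma \ref{l:main} do not depend on the space. For symmetric $H$ this leads to a two-sided inequality at a fixed level.

\begin{theorem}\label{t:comp}
Let $H$ be symmetric and $\alpha$-stable, let $P(\|H\|>M)\le1/12$, and put $\lambda=c_HM^{-\alpha}$. For every continuous seminorm $q$,
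$$
c\,\kappa_q(X^M)\le\sqrt\lambda\,\kappa_q(V)+\lambda\kappa_q(Z)\le C\kappa_q(X^M)\,,
$$
where $c,C$ depend only on $\alpha$. In particular, for every $f\in B'$,
$$
c\,Ef(X^M)^2\le\lambda Ef(V)^2+\lambda^2Ef(Z)^2\le CEf(X^M)^2\,.
$$
\end{theorem}

\begin{proof}
By L\'evy's inequalities, both $P(\sup_{t\le1}\|H(t)\|>M)$ and $P(K\ge1)=1-e^{-\lambda}$ are at most $2P(\|H\|>M)$. So \eqref{large} holds. Also $EY=0$, and the first inequality follows from \eqref{upper}. Given $m\ge1$, use \eqref{lower1} with $n=\lceil m/\lambda\rceil$ and \eqref{lower2} with $n=\lceil m/\lambda^2\rceil$. This yields
$$
\sqrt\lambda\,\kappa_q(V)\le C\kappa_q(X^M)\,,\qquad\lambda\kappa_q(Z)\le C\kappa_q(X^M)+C\lambda\kappa_q(V)\,,
$$
and hence the second inequality. For $q=|f|$, the scalar Central Limit Theorem shows that $\kappa_q(X)^2$ lies between $\frac2\pi Ef(X)^2$ and $Ef(X)^2$.
\end{proof}

The term in $Z$ is needed even in the plane. Give $\bbr^2$ the maximum norm, let $V$ be uniform on the four points $(\pm1,\pm\delta)$, and let $f$ be the second coordinate. Then $Ef(V)^2=\delta^2$, whereas for $\alpha<1/2$ the order of $Ef(Z)^2$ is $\delta^{1+2\alpha}$ as $\delta\to0$.

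We now ask when condition (2) can be dropped. Fix $B$, $\alpha$ and a sequence satisfying \eqref{hard}. Say that {\it the spectral criterion is valid} if, for every $\alpha$-stable $H$ in $B$, \eqref{clt} is equivalent to condition (1) alone. By Theorem \ref{t:main}, this does not depend on the choice of $L$ in \eqref{over}. By subadditivity, (2) does not depend on $c_H$, so we take $\lambda_n=M_n^{-\alpha}$ in the rest of this section.

Define
$$
\tau(x):=\sup\Bigl\{m^{-1/2}E\Bigl\|\sum_{i=1}^m\vep_ix_i\Bigr\|:1\le m\le x\vee1,\ \|x_i\|\le1\Bigr\}\,.
$$
Clearly $1\le\tau(x)\le\sqrt{x\vee1}$. The function $\tau$ is bounded exactly when $B$ is of type $2$, because type $2$ can be tested on vectors of equal norm (a result of Pisier; see \cite{J}). Put
$$
\rho_n:=\sup\left\{\rho\ge1:\tau(N_n/\rho^2)\ge\rho\right\},
$$
so that $1\le\rho_n\le(N_n\vee1)^{1/4}$.

\begin{theorem}\label{t:rate}
Assume \eqref{hard} and \eqref{over}. The spectral criterion is valid if
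\begin{equation}\label{suff}
\int_1^{\rho_n}t^{-1/2-\alpha}dt=O\bigl(M_n^{\alpha/2}\bigr)\,,
\end{equation}
and only if
\begin{equation}\label{necc}
\int_1^{\rho_n}t^{-2\alpha}dt=O(M_n^\alpha)\,.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] for $\alpha>1/2$ it is always valid;
\item[(ii)] for $\alpha<1/2$ it is valid if and only if $\rho_n^{1-2\alpha}=O(M_n^\alpha)$;
\item[(iii)] it is valid for all sequences satisfying \eqref{hard} if and only if $\alpha>1/2$ or $B$ is of type $2$.
\end{enumerate}
\end{theorem}

The counterexamples will come from the following lemma.

\begin{lemma}\label{l:glue}
Suppose that along a subsequence of $n$ there are numbers $r_n\ge2$ and finitely valued random vectors $W_n$, independent of $\xi$, such that
$$
\|W_n\|\le1/r_n\,,\qquad\sup_n\kappa(W_n)<\infty\,,\qquad N_n^{-1/2}\Phi\left((\xi\wedge r_n)W_n,m_n\right)\to\infty\,.
$$
Then there is a symmetric $\alpha$-stable $H$ for which (1) holds and (2) fails.
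\end{lemma}

\begin{proof}
Choose $n_1<n_2<\cdots$ so that the last quantity is at least $4^l$ for $n=n_l$. Fix a unit vector $x_0$, and put
$$
U_0:=x_0\,,\qquad U_l:=\frac{x_0+W_{n_l}}{\|x_0+W_{n_l}\|}\,,\quad l\ge1\,.
$$
Let $V:=\vep U_J$, where $\vep$ is a random sign, $P(J=l)=2^{-l-1}$ for $l\ge0$, and all the ingredients are independent. The denominators lie in $[1/2,3/2]$, so $\sup_l\kappa(U_l)<\infty$ by contraction. If $F$ is spanned by the values of $U_0,\ldots,U_k$, then $\kappa_F(V)\le\sum_{l>k}2^{-l/2}\kappa(U_l)$. Hence (1) holds, and Lemma \ref{l:small} provides $H$.

Let $V'=\vep'U'_{J'}$ be an independent copy of $V$. Fix $l$, and write $W,r,m$ for $W_{n_l},r_{n_l},m_{n_l}$. The event $\{J=l,J'=0,\vep=1,\vep'=-1\}$ has probability $2^{-l-4}$. On it $D=U_l-x_0$, and $\|U_l-x_0\|\le2\|W\|\le2/r$. By contraction and Jensen's inequality,
$$
\Phi(Z,m)\ge2^{-l-5}\Phi\left((\xi\wedge r)(U_l-x_0),m\right).
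$$
Also $W=\|x_0+W\|(U_l-x_0)+(\|x_0+W\|-1)x_0$, where the last coefficient is at most $1/r$ in absolute value. Thus
$$
\Phi\left((\xi\wedge r)W,m\right)\le\tfrac32\Phi\left((\xi\wedge r)(U_l-x_0),m\right)+\sqrt m\,.
$$
It follows that $N_n^{-1/2}\Phi(Z,m_n)\to\infty$ along $(n_l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Assume \eqref{suff} and (1). We have to prove (2). For $u>0$ let $D_u:=D\one(\|D\|\le u)$. By \eqref{split}, $\kappa(D_u)\le C_Fu+6\kappa_F(V)$. Hence
\begin{equation}\label{Du}
\lim_{u\downarrow0}\kappa(D_u)=0\,.
\end{equation}
The function $g(t):=P(\xi>t)^{1/2}$ is nonincreasing. By \eqref{suff}, there is $\Gamma\ge1$ such that
\begin{equation}\label{Gamma}
\rho_n^{1/2-\alpha}\le\int_0^{\rho_n}g(t)\,dt\le\Gamma\lambda_n^{-1/2}\quad\mbox{for all }n\,.
\end{equation}
Let $a\ge1$. By contraction,
\begin{equation}\label{three}
\begin{split}
\Phi(Z,m_n)\le{}&u^{-1}\Phi(D,m_n)+\Phi\left((\xi\wedge a\rho_n)D_u,m_n\right)\\
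&+\Phi\left(\one(\xi>a\rho_n)Z,m_n\right).
\end{split}
\end{equation}
The first term is at most $2u^{-1}\kappa(V)\sqrt{m_n}=o(\sqrt{N_n})$. By Lemma \ref{l:mult}(b) and \eqref{Gamma}, the second is at most
$$
3\sqrt{m_n}\,\kappa(D_u)\int_0^{a\rho_n}g(t)\,dt\le3a\Gamma\kappa(D_u)\sqrt{N_n}\,.
$$
For the third, put $x:=N_n/(2\rho_n)^2$, so that $\tau(x)<2\rho_n$. The number of summands with $\xi>a\rho_n$ is binomial, and by \eqref{Gamma} its mean $\mu$ satisfies
$$
\mu\le m_n(a\rho_n)^{-1-2\alpha}\le4\Gamma^2x/a\,.
$$
These summands lie in the unit ball. Cutting them into blocks as in \eqref{block}, we bound the third term by
$$
\tau(x)\bigl(\sqrt\mu+\mu\sqrt{2/x}\bigr)\le C\Gamma^2a^{-1/2}\sqrt{N_n}\,.
$$
Divide \eqref{three} by $\sqrt{N_n}$, and let $n\to\infty$, $u\downarrow0$ and $a\to\infty$, in this order. By \eqref{Du} we obtain (2).

Suppose next that \eqref{necc} fails, so that along a subsequence
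$$
\Lambda_n:=\lambda_n\int_1^{\rho_n}t^{-2\alpha}dt\to\infty\,.
$$
Along it $\rho_n\to\infty$, and $m_n=\lambda_nN_n\ge\lambda_n\rho_n\ge\Lambda_n$. Fix a large $n$ in the subsequence and put $r:=\rho_n/2\ge2$. Then $\tau(N_n/r^2)\ge r$. Let $d$ be the least positive integer with $\tau(d)\ge r$. We have
$$
2\le d\le N_n/r^2\,,\qquad\tau(d)\le\tau(d-1)+1\le2r\,,
$$
and there are $x_1,\ldots,x_d$ in the unit ball with $E\|\sum_i\vep_ix_i\|\ge r\sqrt d/2$. Let $I,I_1,I_2,\ldots$ be independent and uniform on $\{1,\ldots,d\}$. We check that $W:=x_I/r$ meets the hypotheses of Lemma \ref{l:glue}.

For $l\le d$, clearly $\Phi(x_I,l)\le\tau(d)\sqrt l$. For $l>d$ write $\sum_{j\le l}\vep_jx_{I_j}=\sum_i\eta_ix_i$, where $\eta_i:=\sum_{j\le l}\vep_j\one(I_j=i)$. The law of $(\eta_i)$ is invariant under changes of sign of the coordinates, and $E\eta_1^4\le4(l/d)^2$. Therefore
\begin{align*}
\Phi(x_I,l)&\le\tau(d)\int_0^\infty E\bigl[\#\{i:|\eta_i|>t\}^{1/2}\bigr]\,dt\\
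&\le\tau(d)\sqrt d\int_0^\infty P(|\eta_1|>t)^{1/2}dt\le C\tau(d)\sqrt l\,.
\end{align*}
Thus $\kappa(W)\le C$.

Now let $\theta_i:=\sum_{j\le m_n}\vep_j(\xi_j\wedge r)\one(I_j=i)$, where the $\xi_j$ are independent copies of $\xi$, and put $s^2:=E\theta_1^2$. Since
$$
E(\xi\wedge r)^2=1+2\int_1^rt^{-2\alpha}dt\ge\frac12\int_1^{\rho_n}t^{-2\alpha}dt\,,
$$
we have $ds^2=\lfloor m_n\rfloor E(\xi\wedge r)^2\ge N_n\Lambda_n/4$. In particular $s\ge r$ once $\Lambda_n\ge4$. Then $E\theta_1^4\le r^2s^2+3s^4\le4s^4$, and H\"older's inequality gives $E|\theta_1|\ge s/2$. By sign invariance and Jensen's inequality,
$$
\Phi\left((\xi\wedge r)W,m_n\right)\ge\frac{E|\theta_1|}r\,E\Bigl\|\sum_{i=1}^d\vep_ix_i\Bigr\|\ge\frac{s\sqrt d}4\ge\frac{\sqrt{N_n\Lambda_n}}8\,.
$$
So Lemma \ref{l:glue} applies, and the spectral criterion is not valid.

Statements (i) and (ii) follow by evaluating the integrals. If $B$ is of type $2$, then $(\rho_n)$ is bounded and \eqref{suff} holds. Finally, suppose that $B$ is not of type $2$ and $\alpha\le1/2$. Define $\rho_n'$ as $\rho_n$, with $\sqrt n$ in place of $N_n$. Then $\rho_n'$ is nondecreasing and unbounded. The sequence given by $M_n^\alpha=\min\{\sqrt n,(1+\log\rho_n')^{1/2}\}$ satisfies \eqref{hard} and has $\rho_n\ge\rho_n'$. It violates \eqref{necc}, and (iii) is proved.
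\end{proof}

For $\alpha=1/2$ there is a gap between \eqref{suff} and \eqref{necc}, and we do not have an exact condition for every space. Example 2 below shows that each of the two is the exact condition in some space.

\section{Examples}\label{sec:examples}
Example 1 turns Theorem \ref{t:main} into explicit conditions on the coefficients of stable series. Example 2 gives the critical growth of $M_n$ in the classical sequence spaces. We write $e_k$ for the unit vectors and $x(k)$ for the coordinates of $x$. For a bounded random vector $X$ in $\ell_p$, $1\le p\le2$, we have
\begin{equation}\label{lp}
\kappa(X)\le\Bigl(\sum_k\left(EX(k)^2\right)^{p/2}\Bigr)^{1/p}\le\sqrt{\pi/2}\,\kappa(X)\,.
\end{equation}
The first inequality is Jensen's. The second follows from Minkowski's inequality and the scalar Central Limit Theorem. By \eqref{flat}, the series converges if and only if $X-EX$ satisfies the Central Limit Theorem.

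\subsection*{Example 1}
Let $(T_k)$ be i.i.d. real symmetric $\alpha$-stable variables, and let $a_k>0$ satisfy $\sum_ka_k^\alpha<\infty$.

Consider first $H=\sum_ka_kT_ke_k$ in $c_0$. Here $V$ takes the values $\pm e_k$. It is bounded in $\ell_2$, so it satisfies the Central Limit Theorem in $\ell_2$ and hence in $c_0$. Either $D=0$ or $\|D\|\ge1$, and so $\kappa(Z)\le2\kappa(V)$. Thus \eqref{clt} holds under \eqref{hard} and \eqref{over}. Example 1 in \cite{C} reaches \eqref{clt} under the stronger summability condition $\sum_ka_k^{\alpha/2}<\infty$.

Now let $\alpha<1$ and $B=\ell_1$, and give the terms a common component:
$$
H=\sum_{k\ge0}a_kT_ku_k\,,\qquad u_0:=e_0\,,\qquad u_k:=(1-\delta_k)e_0+\delta_ke_k\,,
$$
where $0<\delta_k\le1/2$. The series converges absolutely, and $V=\vep u_J$ with $\pi_k:=P(J=k)$ proportional to $a_k^\alpha$. By \eqref{lp}, condition (1) says that $\sum_{k\ge1}a_k^{\alpha/2}\delta_k<\infty$.

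Fix $k\ge1$. The event $D(k)\ne0$ has probability at most $2\pi_k$, and on it $\delta_k\le|D(k)|\le2\delta_k$, whence also $\|D\|\ge\delta_k$. With probability $\pi_0\pi_k/4$ we have $V=u_k$ and $V'=-u_0$, and then $D(k)=\delta_k$ and $\|D\|=2\delta_k$. So $EZ(k)^2$ is of the order $\pi_k\delta_k^2E(\xi\wedge\delta_k^{-1})^2$, uniformly in $k$. By Theorem \ref{t:main} and \eqref{lp}, \eqref{clt} holds for every sequence satisfying \eqref{hard} if and only if
$$
\sum_{k\ge1}a_k^{\alpha/2}h(\delta_k)<\infty\,,\qquad
h(\delta):=\begin{cases}\delta\,,&\alpha>1/2\,,\\ \delta\sqrt{\log(1/\delta)}\,,&\alpha=1/2\,,\\ \delta^{1/2+\alpha}\,,&\alpha<1/2\,.\end{cases}
$$
For instance, take $\alpha=1/4$, and $a_k=k^{-16/3}$, $\delta_k=k^{-2/5}/2$ for $k\ge1$. Then (1) holds, but this series diverges.

\subsection*{Example 2}
For $1\le p<2$ and $\alpha<1/2$, put
$$
\vartheta_p:=\frac{(2-p)(1-2\alpha)}{\alpha\left[4+(2-p)(1-2\alpha)\right]}\,.
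$$
We show that in the following spaces, under \eqref{hard}, the spectral criterion is valid if and only if $g_n=O(M_n)$, where $g_n$ is given by the table.
$$
\begin{array}{c|ccc}
&\alpha<1/2&\alpha=1/2&\alpha>1/2\\ \hline
\ell_p,\ 2\le p<\infty&1&1&1\\
\ell_p,\ 1\le p<2&n^{\vartheta_p}&(\log n)^2&1\\
c_0&n^{\vartheta_1}&(\log n)^4&1
\end{array}
$$
As before, $\lambda_n=M_n^{-\alpha}$. The first row and the last column are contained in Theorem \ref{t:rate}(iii). Since $\rho_n\le(N_n\vee1)^{1/4}$, the rates in the last row imply \eqref{suff} in every Banach space.

In $\ell_p$, $1\le p<2$, the order of $\tau(x)$ is $x^{1/p-1/2}$, so that of $\rho_n$ is $N_n^{(2-p)/4}$. The space $c_0$ contains every $\ell_1^m$ isometrically, and so has the same $\tau$ as $\ell_1$. The first column now follows from Theorem \ref{t:rate}(ii).

Let $\alpha=1/2$ and $B=\ell_p$ with $p<2$. Then \eqref{necc} reads $(\log n)^2=O(M_n)$. To see that this suffices, return to \eqref{three}. The estimates of the first and third terms used only the boundedness of $\lambda_n\rho_n^{1-2\alpha}=\lambda_n$, so they remain true. By \eqref{lp}, the second term is at most
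$$
C\sqrt{m_n}\,\kappa(D_u)\left(1+2\log(a\rho_n)\right)^{1/2}.
$$
For fixed $a$ this is $\kappa(D_u)\,O(\sqrt{N_n})$, and (2) follows as before.

It remains to show that the rate $(\log n)^4$ is necessary in $c_0$ when $\alpha=1/2$. Suppose that $(\log n)^4/M_n\to\infty$ along a subsequence. For large $n$ in it, $m:=\lfloor m_n\rfloor=\lfloor n/M_n\rfloor\ge\sqrt n$. Put $r:=(m/2)^{1/4}$ and $d:=4m^2$, and give $\bbr^d$ the norm
$$
\|x\|_*:=\sum_{i=1}^m\omega_ix_i^*\,,\qquad\omega_i:=i^{-1/2}\wedge r^{-1}\,,
$$
where $x_1^*\ge x_2^*\ge\cdots$ are the absolute values of the coordinates. This space embeds in $c_0$ by a linear map that multiplies norms by factors in $[1/2,1]$. It is therefore enough to check the hypotheses of Lemma \ref{l:glue} in the norm $\|\cdot\|_*$. Let $I,I_1,I_2,\ldots$ be independent and uniform on $\{1,\ldots,d\}$, and put $W:=e_I$. Then $\|W\|_*=1/r$.

The vector $S:=\sum_{j\le l}\vep_je_{I_j}$ has integer coordinates, so
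$$
E\|S\|_\infty^4\le1+\frac43\sum_{i=1}^dE\left[S(i)^4-S(i)^2\right]=1+\frac{4l(l-1)}d\le1+\frac{l^2}{m^2}\,.
$$
Together with $\|S\|_*\le2\sqrt{l\wedge m}\,\|S\|_\infty$, this gives $\kappa(W)\le3$.

With probability at least $7/8$, the indices $I_1,\ldots,I_m$ are distinct. In that case
$$
\Bigl\|\sum_{j=1}^m\vep_j(\xi_j\wedge r)e_{I_j}\Bigr\|_*=\int_0^r\sum_{i\le Q(t)}\omega_i\,dt\,,\qquad Q(t):=\#\{j\le m:\xi_j>t\}\,.
$$
For $1\le t\le r$, the variable $Q(t)$ is independent of the indices, and is binomial with mean $m/t^2\ge2r^2$. So with probability at least $1/2$ we have $Q(t)\ge m/(2t^2)\ge r^2$, and then $\sum_{i\le Q(t)}\omega_i\ge\sqrt{Q(t)}\ge t^{-1}\sqrt{m/2}$. Integrating in $t$,
$$
N_n^{-1/2}\Phi\left((\xi\wedge r)W,m_n\right)\ge c\sqrt{m/N_n}\,\log r\ge cM_n^{-1/4}\log n\,,
$$
which tends to infinity along the subsequence. Lemma \ref{l:glue} now gives a symmetric $\frac12$-stable vector in $c_0$ whose spectral measure satisfies the Central Limit Theorem, and for which \eqref{clt} fails.

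\end{document}
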